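# SUBMODULAR RESOURCE ALLOCATION PROBLEM WITH A FIXED NUMBER OF L1-DISTANCE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract** We minimize a separable convex function over the integral bases of a polymatroid with $n$ elements and total resource $N$, subject to $m$ constraints, each of which bounds the $L_1$-distance to a given vector. Let $K$ be the smallest of $N$ and the distance bounds. Minamikawa and Shioura obtained the time bound $\mathrm O(n\log n\log(K/n))$ for $m=1$ and the simplest polymatroid, in which only the total is prescribed. We show that, for every polymatroid and every fixed $m$, the problem can be solved exactly in expected time $\mathrm O(n(\log n+F)L)$ and in deterministic time $\mathrm O(nFL\log n)$. Here $L=\min\{\log(2+K),\log(2+N/n)\}$, and $F$ is the time to update a component of an allocation or to compute its largest feasible increment. The expected bound is no larger than that of Hochbaum's scaling algorithm without distance constraints. For the simplest polymatroid and fixed $m$, we obtain deterministic time $\mathrm O(n\log(2+K/n))$, which is optimal in the comparison model.

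**Keywords:** Discrete optimization, resource allocation problem, separable convex function, polymatroid constraint, proximity

## 1. Introduction

In a resource allocation problem, $N$ units of a resource are divided among activities $E=\{1,\dots,n\}$, and activity $i$ incurs a convex cost $f_i(x_i)$ when it receives $x_i$ units. If the total is the only restriction, we have the *simple* resource allocation problem. Frederickson and Johnson [4] solved it in $\mathrm O(n\log(2+N/n))$ time, which cannot be improved in the comparison model [10]. Generalized upper bound, nested, tree, and network constraints are all special cases of a polymatroid constraint [13]. The resulting *submodular* resource allocation problem is solved by the scaling algorithm of Hochbaum [10, 16].

In this paper we add several distance constraints to the submodular problem:

$$
\begin{array}{lll}
\text{(L1RA)}&\text{Minimize}&\displaystyle\sum_{i=1}^n f_i(x_i)\\
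&\text{subject to}&x(E)=N,\quad x(S)\le\rho(S)\quad(S\subseteq E),\\
&&\|x-y^j\|_1\le K_j\quad(j=1,\dots,m),\\
&&x\in\mathbb Z^n_+.
\end{array}
$$

Here $n\ge2$, $\rho$ is an integral polymatroid rank function with $\rho(E)=N\ge1$, $y^j\in\{0,\dots,N\}^n$, and $K_j\in\mathbb Z_+$. The vectors $y^j$ need not be feasible. The *simple case* is the one with $\rho(S)=N$ for all nonempty $S$. We put

$$K=\min\{N,K_1,\dots,K_m\},\qquad L=\min\{\log(2+K),\ \log(2+N/n)\}.$$

A distance constraint limits how much of an existing allocation may be moved, as in the re-allocation of docks in a bike sharing system [7]. Several constraints arise when the new allocation must stay close to several reference plans.

Minamikawa and Shioura [15] studied the simple case with $m=1$ and $y^1(E)=N$. They proved that the feasible region is again given by a polymatroid, and deduced the time bound $\mathrm O(n\log n\log(K/n))$. They also showed that this reformulation already fails under generalized upper bound constraints. Shioura [20] gave polynomial-time algorithms for minimizing an M-convex function under one distance constraint. This covers L1RA with $m=1$; the bound in the 2018 preprint is $\mathrm O(n^6\log^2(K/n))$.

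There is also related work on linear side constraints. Gabow and Tarjan [9] and Frederickson and Srinivas [6] find minimum-cost matroid bases with a prescribed number of elements of each color. Eisenbrand, Rohwedder, and Węgrzycki [3] find, in polynomial time, a matroid base satisfying a fixed number of equations with small coefficients; their result does not involve costs. Maggiar and Candogan [14] treat M-convex costs, but allow a bounded violation of the side constraints. For separable convex integer programs with few rows and small coefficients, Hunkenschröder et al. [11] need time of order $n\log n$ times the logarithm of the range of the variables. That class contains the simple case of L1RA for fixed $m$, but not general polymatroids.

Our aim is to show that a fixed number of distance constraints does not increase the order of the scaling algorithm's time bound, whatever the polymatroid. Let $F$ be the time per operation on the polymatroid, as defined in Section 2. For fixed $m$, we solve L1RA in expected time $\mathrm O(n(\log n+F)L)$ and in deterministic time $\mathrm O(nFL\log n)$ (Theorem 3.2). In the simple case we obtain deterministic time $\mathrm O(n\log(2+K/n))$ (Theorem 3.3), which removes the factor $\log n$ from the bound in [15]. The hidden constants grow very rapidly with $m$, so the results are asymptotic. If $m$ is part of the input, the problem is NP-hard (Remark 3.2).

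We maintain a box containing an optimal solution, and halve its total width by a constant number of greedy computations and line searches.

## 2. Review of Submodular Resource Allocation Problem

A function $\rho:2^E\to\mathbb Z$ is a *polymatroid rank function* if it is monotone nondecreasing and submodular and $\rho(\emptyset)=0$. Write $x(S)=\sum_{i\in S}x_i$, and let $\chi_S$ and $\chi_i$ denote characteristic vectors. A vector $x\in\mathbb Z_+^n$ is *independent* if $x(S)\le\rho(S)$ for all $S$. It is a *base* if, in addition, $x(E)=\rho(E)$. The convex hull of the bases is the *base polytope*.

Polymatroids are preserved by splitting a variable into a sum of variables, by imposing upper bounds, and by taking direct sums. Up to translation, base polytopes are preserved by reflection and by nonempty intersection with an integral box. We also use the following facts [2, 8, 17].

**(P1)** Process the elements in a given order, raising each as far as independence allows. This *greedy algorithm* assigns $\rho(Y\cup\{i\})-\rho(Y)$ to $i$, where $Y$ is the set of its predecessors. The result is a base, and it minimizes every linear function whose coefficients are nondecreasing in that order.

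**(P2)** If $x,x'$ are bases and $x_i>x'_i$, there is $i'$ with $x_{i'}<x'_{i'}$ such that $x-\chi_i+\chi_{i'}$ and $x'+\chi_i-\chi_{i'}$ are bases.

**(P3)** The intersection of two integral base polytopes is an integral polytope, possibly empty.

We access the polymatroid through a data structure that stores an independent vector $x$ and can be initialized to zero in $\mathrm O(nF)$ time. In time $F\ge1$, it can change one component, or return the *capacity* of $i$, which is the largest $\alpha$ such that $x+\alpha\chi_i$ is independent. We have $F=\mathrm O(1)$ in the simple case and for generalized upper bounds. For nested and tree constraints, dynamic trees [21] give $F=\mathrm O(\log n)$. Evaluating $f_i$, performing an arithmetic operation, and drawing a uniform random integer each take constant time.

We use three known algorithms, which access costs only through comparisons.

- The submodular resource allocation problem can be solved in $\mathrm O(n(\log n+F)\log(2+N/n))$ time [10, 16].
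- The $k$ smallest entries of $n$ sorted lists can be identified in $\mathrm O(n\log(2+k/n))$ time [4].
- An entry of given rank in a matrix with at most $M$ rows and $M$ columns, all of them sorted, can be found in $\mathrm O(M)$ time [5].

## 3. Structure and Algorithms of L1RA

From now on $m$ is fixed, and a *constant* is a number that depends only on $m$.

### 3.1. Connection with a linearly constrained problem

For each $i\in E$, the points $0,N,y^1_i,\dots,y^m_i$ cut $[0,N]$ into at most $m+1$ intervals of positive length, called *pieces*. To a piece $v=[\alpha,\alpha+\lambda_v]$ of $i$ we assign a variable $0\le z_v\le\lambda_v$ with cost $f_v(z_v)=f_i(\alpha+z_v)-f_i(\alpha)$. We put $a_{jv}=1$ if $\alpha\ge y_i^j$, and $a_{jv}=-1$ otherwise. Let $x_i(z)$ be the sum of the variables of the pieces of $i$.

For each $j$, introduce two further variables $\sigma_j,\sigma'_j\ge0$ of zero cost. Let $V$ be the set of all variables, so that $n\le|V|=\mathrm O(n)$. The conditions that $0\le z_v\le \lambda_v$ for all pieces, that $x(z)$ is a base, and that $\sigma_j+\sigma_j'=K_j$ for all $j$ define the set $B$ of bases of a polymatroid on $V$. Its operations take $\mathrm O(F)$ time. We replace the $j$-th distance constraint by

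$$\sum_{v:\,a_{jv}=1}z_v+\sum_{v:\,a_{jv}=-1}(\lambda_v-z_v)+\sigma_j=K_j,\tag{3.1}$$

where the sums run over pieces.

Give two pieces the same *color* if they have the same vector $(a_{1v},\dots,a_{mv})$, and give each $\sigma_j$ and each $\sigma_j'$ a color of its own. There are $q\le2^m+2m$ colors. Let $c(v)$ be the color of $v$, let $V_c$ be the set of variables of color $c$, and put $w(z)=(z(V_1),\dots,z(V_q))$. Then (3.1) has the form $Aw(z)=b$ with $A\in\{-1,0,1\}^{m\times q}$, and we obtain

$$\text{(P)}\qquad\text{Minimize } f(z)=\sum_{v\in V}f_v(z_v)\quad\text{subject to } z\in B,\ \ Aw(z)=b.$$

**Lemma 3.1.** *L1RA is feasible if and only if P is feasible. If $z$ is optimal for P, then $x(z)$ is optimal for L1RA.*

*Proof.* The two sums in (3.1) add up to at least $\|x(z)-y^j\|_1$. By convexity, $f(z)\ge\sum_i\bigl(f_i(x_i(z))-f_i(0)\bigr)$. Both inequalities are equalities if the pieces of every $i$ are filled from left to right, and every $x\in\{0,\dots,N\}^n$ can be represented in this way. □

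We call the step of $z_v$ from $k$ to $k+1$ the *unit* $(v,k)$. Its marginal cost is $d_v(k)=f_v(k+1)-f_v(k)$. Number the variables $1,\dots,|V|$, give this unit the index $\iota=k|V|+v$, and add $\varepsilon\iota+\varepsilon^2\iota^2$ to its marginal cost. For sufficiently small $\varepsilon>0$, every optimal solution of the perturbed problem is optimal for P. A pair of distinct indices $(\iota,\iota')$ is determined by $\iota-\iota'$ and $\iota^2-\iota'^2$. We may therefore assume the following.

**(G)** Each $d_v$ is strictly increasing, and distinct units have distinct marginal costs. Distinct ordered pairs of distinct units have distinct differences of marginal costs.

Our algorithms only add costs, multiply them by rational numbers, and compare them. Hence $\varepsilon$ can be handled symbolically with constant overhead.

### 3.2. Prices and proximity

Fix an integral box $[l,u]$ that contains a base. Until Theorem 3.1, $B$ and P are restricted to this box. Its *width* is $W=\|u-l\|_1$. A variable is *active* if $l_v<u_v$, and $n'$ denotes the number of active variables. For a *price* $p\in\mathbb R^q$, a *$p$-minimizer* is a minimizer of $f(z)+p\cdot w(z)$ over $B$.

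Let $s\ge1$ be an integer and $\eta$ a number such that

$$\eta\ge\max\{n'(s-1),\,q^2\}.\tag{3.2}$$

Divide the units of each active variable in the box into $\lceil(u_v-l_v)/s\rceil$ consecutive *blocks* of at most $s$ units. The cost $\gamma_e$ of a block $e$ is the marginal cost of its first unit. Its *reduced cost* is $\gamma_e+p_{c(e)}$, where $c(e)$ is its color.

The blocks are the elements of a polymatroid, obtained by splitting $z-l$. Running the greedy algorithm on the blocks in nondecreasing order of reduced cost, starting from $l$, gives a *greedy solution* in $B$. Ties occur only between different colors. When they are broken by a fixed order of the colors, we write $\hat z(p)$ for the greedy solution and put $\hat w(p)=w(\hat z(p))$.

If a block is not filled, its variable has capacity zero from then on. Thus a greedy solution $\hat z$ uses exactly the units $(v,k)$ with $k<\hat z_v$. For $s=1$, it is a $p$-minimizer by (P1).

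**Lemma 3.2.** *For all $p,r\in\mathbb R^q$, the vector $\hat z(p+r)-\hat z(p)$ is a sum of vectors $\chi_{v'}-\chi_v$ with $r_{c(v)}>r_{c(v')}$, repetitions allowed.*

*Proof.* Pass from the order for $p$ to the order for $p+r$ by adjacent transpositions of pairs on which the two orders disagree. If $e$ precedes $e'$ at $p$ and follows it at $p+r$, then $r_{c(e)}>r_{c(e')}$. By (P1), transposing them leaves their sum and all other blocks unchanged. By submodularity, it does not increase the amount assigned to $e$. □

The next lemma is a version, with prices, of Hochbaum's proximity theorem [10, 16].

**Lemma 3.3.** *Let $z^*$ be a $p^*$-minimizer, and let $\hat z$ be a greedy solution for $p$ with arbitrary tie-breaking. Let $Q$ be the set of colors maximizing $p_c-p^*_c$.*

(i) *The sum of $\max(0,\hat z_v-z_v^*)$ over all $v$ with $c(v)\in Q$ is at most $2\eta$. In particular, $\|\hat z-z^*\|_1\le4\eta$ if $p=p^*$.*

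(ii) *If $c\in Q$ and color $c$ comes last in every tie, then $z^*_v\ge\hat z_v-s+1$ for all $v\in V_c$.*

*Proof.* Suppose that $c=c(v)\in Q$ and $z_v^*\le\hat z_v-s$. By (P2), there is $v'$ with $\hat z_{v'}<z^*_{v'}$ such that $\hat z-\chi_v+\chi_{v'}$ and $z^*+\chi_v-\chi_{v'}$ belong to $B$. Put $c'=c(v')$. Let $e$ and $e'$ be the blocks containing the units $(v,\hat z_v-1)$ and $(v',\hat z_{v'})$, respectively. Then

$$\gamma_e+p_c\ \ge\ d_v(z_v^*)+p_c\ \ge\ d_{v'}(z^*_{v'}-1)+p_{c'}\ \ge\ \gamma_{e'}+p_{c'}.$$

The outer inequalities follow from convexity. The middle one holds with $p^*$ in place of $p$ by the optimality of $z^*$, and hence holds for $p$ because $c\in Q$.

The block $e$ precedes $e'$. Otherwise, moving one unit from $e$ to $e'$ would raise the total on the initial segment ending at $e'$ above its rank, contrary to (P1). So all three inequalities are equalities. Therefore $c\ne c'$, and $e$ comes first in a tie with $e'$. This proves (ii).

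The first equality also shows that $e$ starts at $(v,z_v^*)$, so $\hat z_v-z^*_v\le s$. By (G), each ordered pair of colors has at most one tied pair of blocks. Thus at most $q^2$ variables $v$ are of the kind considered, and the sum in (i) is at most $n'(s-1)+q^2\le2\eta$. Finally, if $p=p^*$, then $Q$ contains all colors, and $\hat z(V)=z^*(V)$ gives the last assertion. □

Replacing $z$ by $-z$, and all marginal costs and prices by their negatives, gives a problem of the same form. Its greedy solution for an order of the blocks is the negative of our greedy solution for the reverse order. Hence each statement and procedure has a *mirror image*. It is carried out on the original polymatroid, in the same time, with $\gamma_e$ taken to be the marginal cost of the last unit of $e$.

For $w\in\mathbb Z^q$ and $p\in\mathbb R^q$, define

$$g(w)=\min\{f(z)\mid z\in B,\ w(z)=w\},\qquad D(p)=\min_{z\in B}\{f(z)+p\cdot w(z)\},$$

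where $\min\emptyset=+\infty$. Interpolate each $f_v$ linearly between integers. Then $f$ is affine on every unit cube, so (P3), applied within each cube, shows that neither minimum changes when $B$ is replaced by its convex hull. Linear programming duality now gives

$$g(w)=\sup_p\{D(p)-p\cdot w\},\tag{3.3}$$

and the supremum is attained when it is finite. In particular, *every optimal solution of P is a $p^*$-minimizer for some $p^*$.*

**Lemma 3.4.** *Let $\omega,\omega'\in\mathbb Z^q$ each have component sum zero, and suppose that $\omega(S)\omega'(S)\ge0$ for every set $S$ of colors. Then, for every $w\in\mathbb Z^q$,*

$$g(w+\omega)+g(w+\omega')\le g(w)+g(w+\omega+\omega').$$

*Proof.* We may assume that the right-hand side is finite. For each of the four arguments of $g$, the expression in (3.3) is then unchanged when a constant is added to all prices.

Take any prices $p,p'$, normalized so that the smallest component of $p-p'$ is zero. Write $p-p'=\sum_i\alpha_i\chi_{S_i}$ with $\alpha_i>0$ and a chain of sets $S_i$. Let $r$ be the sum of the terms with $\omega(S_i)\ge0$ and $\omega'(S_i)\ge0$, and let $r'$ be the sum of the other terms. Then $r\cdot\omega\ge0$ and $r'\cdot\omega'\le0$.

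Since the $S_i$ form a chain, $r_c>r_{c'}$ implies $r'_c\ge r'_{c'}$. Lemma 3.2 with $s=1$ therefore gives $r'\cdot\hat w(\bar p+r)\le r'\cdot\hat w(\bar p)$ for every $\bar p$. For $s=1$, the vector $\hat w(\bar p)$ is a supergradient of the concave function $D$ at $\bar p$. Integrating along the segment from $p'$ to $p'+r'$, we obtain

$$D(p)-D(p'+r)\le D(p'+r')-D(p').$$

Together with $r\cdot\omega-r'\cdot\omega'\ge0$, this yields

$$
\begin{aligned}
&[D(p)-p\cdot(w+\omega)]+[D(p')-p'\cdot(w+\omega')]\\
&\quad\le[D(p'+r)-(p'+r)\cdot w]+[D(p'+r')-(p'+r')\cdot(w+\omega+\omega')]\\
&\quad\le g(w)+g(w+\omega+\omega').
\end{aligned}
$$

Take the supremum over $p$ and $p'$. □

We now apply the Hilbert basis argument of Cook et al. [1] to the color totals. Inequalities like that of Lemma 3.4 are used in the same way in [18], and a related bound without costs appears in [3].

**Lemma 3.5.** *There is a constant $C_0$ with the following property. If P is feasible and $\tilde z$ is an $A^\top\mu$-minimizer for some $\mu\in\mathbb R^m$, then some optimal solution $z^*$ of P satisfies*

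$$\|w(z^*)-w(\tilde z)\|_1\le C_0\|Aw(\tilde z)-b\|_1.$$

*Proof.* Put $\tilde w=w(\tilde z)$. Choose an optimal $z^*$ for which $\Delta=w(z^*)-\tilde w$ has minimum $L_1$-norm. Consider the linear forms $\omega(S)$, for all sets $S$ of colors, and $(A\omega)_j$, for all $j$. The vectors $\omega$ at which each form is zero or has the same sign as at $\Delta$ constitute a pointed rational cone.

Every integral vector of such a cone is a sum of members of a finite set of nonzero integral vectors of the cone, its Hilbert basis [19]. For fixed $m$, only finitely many cones occur. Hence $\Delta=\omega^1+\dots+\omega^k$, where the $\omega^i$ are nonzero integral vectors of the cone with $\|\omega^i\|_1\le C_0$.

Suppose that $A\omega^i=0$ for some $i$. Since $\tilde z$ is an $A^\top\mu$-minimizer, we have $g(\tilde w+\omega^i)\ge g(\tilde w)$. Lemma 3.4, applied to $\omega^i$ and $\Delta-\omega^i$, then gives $g(w(z^*)-\omega^i)\le g(w(z^*))$. Thus $w(z^*)-\omega^i$ is the vector of color totals of an optimal solution. It is closer to $\tilde w$, a contradiction.

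So all $A\omega^i$ are nonzero integral vectors in a common orthant, and $k\le\|A\Delta\|_1=\|A\tilde w-b\|_1$. □

### 3.3. Algorithms for L1RA

We first describe one phase, which halves the width. Let $\delta>0$ be a constant to be chosen later. Assume $W\ge q^2/\delta$, and put

$$\eta=\delta W,\qquad s=\lceil\eta/n'\rceil.$$

Then (3.2) holds, and the number of blocks is $M\le n'(1+1/\delta)=\mathrm O(n')$. The constants $C_0,C_1,\dots$ will not depend on $\delta$.

Between computations, the data structure stores $l$. We also maintain $w(l)$ and the list of active variables, so a phase never touches an inactive variable. To treat three implementations together, we put

$$
T(k)=\begin{cases}
k(\log(k+1)+F)&\text{(randomized, expected time)},\\
kF\log(k+1)&\text{(deterministic)},\\
k&\text{(simple case, deterministic)}.
\end{cases}
$$

A greedy solution can be computed in $\mathrm O(T(M))$ time. In general we sort the blocks. In the simple case, the polymatroid is a direct sum of $m+1$ *components*, one for the pieces and one for each pair $\sigma_j,\sigma_j'$. Apart from bounds on single variables, each component restricts only its total, so linear-time weighted selection suffices.

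The phase uses a finite set of directions. Consider the arrangement of the hyperplanes $\nu\cdot h=0$ in $\mathbb R^m$, for nonzero $\nu\in\{-2,\dots,2\}^m$. Let $H$ be the set of primitive integral generators of its rays, and put

$$\Gamma=\max_{h\in H}\|h\|_1,\qquad\kappa=\frac1{m\Gamma},\qquad C_1=128\Gamma^2+2\Gamma q(m+1).$$

Given $p$ and $r\in\mathbb Z^q$ with $\|r\|_\infty\le\Gamma$, define

$$\varphi(t)=r\cdot\bigl(\hat w(p)-\hat w(p+tr)\bigr)\qquad(t\ge0).$$

By Lemma 3.2, for $t<t'$ we have

$$\|\hat z(p+t'r)-\hat z(p+tr)\|_1\le2\bigl(\varphi(t')-\varphi(t)\bigr).\tag{3.4}$$

Thus $\varphi$ is a nondecreasing step function. It changes only at *crossing times*, at which two blocks with different values of $r$ tie. All crossing times are less than $t_\infty$, defined as one plus the difference between the largest and smallest reduced costs at $p$.

The greedy solutions just before and just after time $t$ are greedy solutions for $p+tr$. By Lemma 3.3(i), they are within $8\eta$ of each other. So the total jump of $\varphi$ at any time is at most $J=8\Gamma\eta$.

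**Lemma 3.6.** *For $\theta\ge C_1\eta$, there is a procedure* SEARCH$(p,r,\theta)$ *that runs in $\mathrm O(T(M))$ time. If $\varphi(t_\infty)<\theta$, it reports failure. Otherwise it returns $t$ with $\theta\le\varphi(t)\le2\theta$.*

*Proof.* We first evaluate $\varphi(t_\infty)$, and are done unless it exceeds $2\theta$. In the first two implementations, we keep an interval $[t_1,t_2]$ with $\varphi(t_1)<\theta$ and $\varphi(t_2)>2\theta$, initially $[0,t_\infty]$. To *test* a time $\tau$ in this interval means to evaluate $\varphi(\tau)$, and then either return $\tau$ or replace the appropriate endpoint by $\tau$.

[Randomized implementation] Put $\Phi=\varphi(t_2)-\varphi(t_1)>\theta$. The *state* of a unit at time $t$ records whether $\hat z(p+tr)$ uses it. At least $\Phi/\Gamma$ units have different states at $t_1$ and $t_2$. Choose one of them uniformly at random, find a time $\tau\in[t_1,t_2]$ at which its state switches, and test $\tau$. Here a switch at $\tau$ means that the state is not constant on any neighborhood of $\tau$ in $[t_1,t_2]$.

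Put $\zeta=\Phi/(16\Gamma)$, so that $J\le\zeta$. By (3.4), at most $2(\zeta+J)$ units switch at some time $\tau$ with $\varphi(\tau)\le\varphi(t_1)+\zeta$. The same bound holds for times with $\varphi(\tau)\ge\varphi(t_2)-\zeta$. Since $4(\zeta+J)\le\Phi/(2\Gamma)$, with probability at least $1/2$ the chosen unit is of neither kind. The test then ends the search or multiplies $\Phi$ by at most $1-1/(16\Gamma)$. As $\delta W\le\theta<\Phi\le\Gamma W$, the expected number of tests is $\mathrm O(1)$.

It remains to find $\tau$ in $\mathrm O(MF)$ time. Let $e$ be the block of the chosen unit. By (P1), its state is determined by one capacity query after the predecessors of $e$ have been processed *in any order*.

Maintain an open interval $I$ at whose endpoints the unit has different states. Call a block *undecided* if its crossing time with $e$ lies in $I$. Keep in the data structure the result of processing all blocks that precede $e$ throughout $I$. Repeat the following steps.

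1. Find the median crossing time of the undecided blocks with $e$.
2. Process the undecided blocks that precede $e$ at that time, determine the state, and undo these operations.
3. Replace by the median the endpoint of $I$ that has the same state. Process the newly decided blocks that precede $e$ throughout the new interval.

Each round costs $\mathrm O(F)$ per undecided block and at least halves their number. When none remains, the state is constant on $I$, and one more query shows at which endpoint it switches. The total time is $\mathrm O(MF)$.

[Deterministic implementation] Sort the blocks of each color once. Each evaluation of $\varphi$ then takes $\mathrm O(MF)$ time, by merging the sorted lists. For two colors with different values of $r$, the crossing times form a matrix with sorted rows and columns. Binary search on the rank, using [5] and $\mathrm O(\log M)$ tests, either ends the search or removes all these times from $(t_1,t_2)$. Do this for every such pair of colors. The search must end, since otherwise $\theta<\varphi(t_2)-\varphi(t_1)\le2J\le\theta$.

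[Simple case] For each color, consider its units listed block by block in increasing order of block cost, and mark every $\lceil\eta\rceil$-th unit. A block is marked if it contains a marked unit. There are $\mathrm O(1)$ marked blocks, and each is found by weighted selection in $\mathrm O(M)$ time. Evaluate $\varphi$ at the following $\mathrm O(1)$ *candidates*: $0$, $t_\infty$, and the positive crossing times of pairs of marked blocks.

Let $t$ and $t'$ lie strictly between two consecutive candidates. In each component, a greedy solution uses an initial segment of the units in the greedy order. Suppose that, from $t$ to $t'$, one color loses at least $\lceil\eta\rceil$ units and another color of the same component gains at least $\lceil\eta\rceil$ units. Then one marked unit is lost and another is gained. Their blocks must have changed order, which is impossible.

Within a component, total gains equal total losses, so both are at most $q\eta$. Hence $|\varphi(t)-\varphi(t')|\le2\Gamma q(m+1)\eta$. Adding $2J$ for the endpoints, the values of $\varphi$ at consecutive candidates differ by at most $C_1\eta\le\theta$. The first candidate with $\varphi\ge\theta$ is therefore a valid output. □

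We next find a price at which $Aw=b$ holds approximately. The method is a dual ascent along finitely many directions, in the spirit of the canceling algorithms of Karzanov and McCormick [12].

For every nonzero $G\in\mathbb R^m$, some $h\in H$ satisfies

$$h\cdot G\ge\kappa\|G\|_\infty,\qquad\nu\cdot G\ge\kappa\|G\|_\infty\quad\text{for all }\nu\in\{-2,\dots,2\}^m\text{ with }\nu\cdot h>0.\tag{3.5}$$

Indeed, the closed cell of the arrangement determined by $G$ is a pointed cone. By Carathéodory's theorem, $G=\sum_i\beta_ih^i$ with at most $m$ terms, where $\beta_i>0$ and the $h^i\in H$ lie in this cell. Each $\nu\cdot h^i$ is an integer that is zero or has the sign of $\nu\cdot G$. Take $h=h^i$ with the largest $\beta_i$, so that $\beta_i\ge\kappa\|G\|_\infty$. The second condition follows. Applying the same observation to the coordinate vectors $\nu$ gives the first.

**Algorithm 1** procedure PRICE

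1. Set $p:=0$ and $G:=A\hat w(p)-b$. If $\|G\|_\infty>W$, report infeasibility.
2. Set $\theta:=\kappa\|G\|_\infty/(8m)$. If $\theta<C_1\eta$, return $p$.
3. Choose $h\in H$ satisfying (3.5), and call SEARCH$(p,A^\top h,\theta)$. If it fails, report infeasibility.
4. With the returned $t$, set $p:=p+tA^\top h$ and $G:=A\hat w(p)-b$. Go to Step 2.

**Lemma 3.7.** *Procedure* PRICE *calls* SEARCH *$\mathrm O(1)$ times. It either correctly reports that P is infeasible, or returns $\tilde p=A^\top\mu$ with $\|A\hat w(\tilde p)-b\|_\infty\le(8mC_1/\kappa)\eta$.*

*Proof.* Two points of the box are at $L_1$-distance at most $W$, so a report in Step 1 is correct.

At time $t_\infty$, the blocks are in nondecreasing order of $r=A^\top h$. By (P1), the greedy solution then minimizes $h\cdot Aw(z)$ over $B$. If SEARCH fails, every $z\in B$ therefore satisfies

$$h\cdot(Aw(z)-b)\ge h\cdot G-\varphi(t_\infty)>\kappa\|G\|_\infty-\theta>0,$$

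and P is infeasible.

Suppose that SEARCH succeeds. By Lemma 3.2, the new residual is $G'=G-\nu^1-\dots-\nu^k$, where each $\nu^i$ is a difference of two columns of $A$ and $1\le\nu^i\cdot h\le2\Gamma$. Since $\sum_i\nu^i\cdot h=\varphi(t)$, we have $\theta/(2\Gamma)\le k\le2\theta$. In particular, $4mk\le\kappa\|G\|_\infty$. By (3.5) and $\|\nu^i\|_2^2\le4m$,

$$
\|G'\|_2^2\le\|G\|_2^2-2k\kappa\|G\|_\infty+4mk^2
\le\|G\|_2^2-k\kappa\|G\|_\infty
\le\Bigl(1-\frac{\kappa^2}{16m^2\Gamma}\Bigr)\|G\|_2^2.
$$

Initially $\|G\|_\infty\le W=\eta/\delta$, so the procedure stops after $\mathrm O(1)$ iterations. □

Fix a $\tilde p$-minimizer $\tilde z$, which is used only in the analysis. Put $C_2=C_0m(8mC_1/\kappa+4)$. If P is feasible, Lemmas 3.3(i), 3.5, and 3.7 give an optimal solution $z^*$ with

$$\|w(z^*)-w(\tilde z)\|_1\le C_2\eta.\tag{3.6}$$

We must turn this bound on color totals into bounds on individual variables. To bound color $c$ from below, we lower the other prices until every other color holds too many units or cannot gain many more. This is an approximate form of the dominance property of colored matroid bases in [6]. Put $\theta_i=(4q)^i(C_1+C_2+7)\eta$ for $i=0,\dots,q-1$.

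**Algorithm 2** procedure LOWER$(c)$, in which color $c$ comes last in every tie

1. Set $p:=\tilde p$, and let $S$ be the set of all colors other than $c$.
2. For $i=q-1,\dots,1$, call SEARCH$(p,-\chi_S,\theta_i)$.
   - If it fails, set $p:=p-t_\infty\chi_S$ and go to Step 3.
   - If it returns $t$, set $p:=p-t\chi_S$. Remove from $S$ one color whose total has increased by at least $\theta_i/q$ in this iteration.
3. Return $l'_v:=\max\{l_v,\hat z_v(p)-s+1\}$ for $v\in V_c$.

**Lemma 3.8.** *The output satisfies $l'(V_c)\ge\tilde z(V_c)-5\eta-3\theta_{q-1}$. Moreover, every optimal solution $z^*$ satisfying (3.6) has $z^*_v\ge l'_v$ for all $v\in V_c$.*

*Proof.* By Lemma 3.2, in iteration $i$ no color in $S$ loses units and no color outside $S$ gains units. The total amount transferred is the value of $\varphi$, which is at most $2\theta_i$. If SEARCH succeeds, it is at least $\theta_i$, so a color to be removed exists. Note that $2\sum_{i=1}^k\theta_i\le3\theta_k$.

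At the start, $\hat w(p)$ is within $4\eta$ of $w(\tilde z)$ by Lemma 3.3(i). Color $c$ loses at most $3\theta_{q-1}$ in Step 2. Step 3 subtracts at most $n'(s-1)\le\eta$ in total. This proves the first assertion.

Let $z^*$ be a $p^*$-minimizer, let $p$ be the final price, and let $Q$ be the set of colors maximizing $p-p^*$. A color $c'$ removed in iteration $i$ has a net gain, over the whole procedure, of at least

$$\theta_i/q-3\theta_{i-1}=\theta_{i-1}\ge\theta_0.$$

By (3.6),

$$\hat w_{c'}(p)\ge z^*(V_{c'})-C_2\eta-4\eta+\theta_0>z^*(V_{c'})+2\eta.$$

Lemma 3.3(i) shows that $c'\notin Q$. If no call fails, all colors other than $c$ are removed, and hence $c\in Q$.

If a call fails, we may lower the prices of the remaining set $S$ by any further common amount without changing the greedy order. For a sufficiently large amount, $Q$ is disjoint from $S$, and the preceding argument still excludes the removed colors. So again $c\in Q$. In both cases Lemma 3.3(ii) gives the second assertion. □

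We now put $C_3=2q(5+3\theta_{q-1}/\eta)$, which is a constant independent of $\delta$, and choose $\delta=1/(2C_3)$.

**Theorem 3.1.** *Let a box of width $W\ge q^2/\delta$ contain a base and have $n'$ active variables. In $\mathrm O(T(n'))$ time, we can either conclude that P has no feasible solution in the box, or find a sub-box of width at most $W/2$ that contains a base. If P restricted to the original box is feasible, the sub-box contains one of its optimal solutions.*

*Proof.* Run PRICE. Then run LOWER$(c)$ and its mirror image for every color $c$, all in the original box, to obtain bounds $l'$ and $u'$. If the problem is feasible, Lemma 3.8 shows that one and the same optimal solution $z^*$ satisfies all these bounds.

We check that $l'\le u'$, raise the stored vector to $l'$ while checking independence, and run the greedy algorithm once to check that $[l',u']$ contains a base. If any check fails, we report infeasibility. Otherwise Lemma 3.8 gives

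$$\|u'-l'\|_1\le2q(5\eta+3\theta_{q-1})=C_3\eta=W/2.$$

The time bound follows from Lemmas 3.6 and 3.7 and from $M=\mathrm O(n')$. □

It remains to find an initial box for the unrestricted problem P. Part (iii) below extends the idea of Lemma 3.2 in [15].

**Lemma 3.9.** *We can either detect infeasibility or find a box containing all optimal solutions of P, with any of the following guarantees:*

(i) *width $\mathrm O(nK)$, in $\mathrm O(n)$ time;*

(ii) *width $\mathrm O(N)$, in $\mathrm O(n(\log n+F)\log(2+N/n))$ time;*

(iii) *in the simple case, width $\mathrm O(K)$, in $\mathrm O(n\log(2+K/n))$ time.*

*Proof.* It suffices to bound the pieces. If their ranges have total width $W$, then (3.1) confines each of $\sigma_j$ and $\sigma'_j$ to an interval of length at most $W$.

[Proof of (i)] If $K=N$, use the ranges $[0,\lambda_v]$. Otherwise $K=K_j$ for some $j$. By (3.1), we have $z_v\le K$ when $a_{jv}=1$, and $z_v\ge\lambda_v-K$ when $a_{jv}=-1$.

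[Proof of (ii)] For each color $c$ of pieces, use [10, 16] to compute the minimum-cost base $z^c$ of the polymatroid restricted to $V_c$. Its total is at most $N$. For $s=1$ and all large $t$, it is the restriction of $\hat z(-t\chi_c)$ to $V_c$. Let $z^*$ be optimal for P and a $p^*$-minimizer. For large $t$, color $c$ minimizes $-t\chi_c-p^*$. The mirror image of Lemma 3.3(ii) therefore gives $0\le z^*_v\le z^c_v$ for $v\in V_c$.

[Proof of (iii)] In the simple case, redistributing units among pieces of one color preserves feasibility. So an optimal solution uses the cheapest $z^*(V_c)$ units of each color $c$. As in (i), each color of pieces is known either to use at most $K$ units or to omit at most $K$ units. Accordingly, we find its $K$ cheapest or its $K$ most expensive units by [4], taking all units if there are fewer than $K$. All its other units can be fixed. □

**Theorem 3.2.** *Let $m$ be fixed, and let the polymatroid be given by the data structure of Section 2. Then L1RA can be solved, or shown to be infeasible, by a randomized algorithm that is always correct and has expected running time*

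$$\mathrm O\bigl(n(\log n+F)\min\{\log(2+K),\ \log(2+N/n)\}\bigr).$$

*It can also be solved deterministically in $\mathrm O(nFL\log n)$ time.*

*Proof.* Find a box of width $W_0$ by Lemma 3.9(i) or (ii), according to which term attains the minimum $L$. Check that it contains a base, and report infeasibility if it does not. Apply Theorem 3.1 until the width is less than the constant $q^2/\delta$. Then enumerate the $\mathrm O(1)$ integral points of the box, and take a cheapest feasible one if there is any. By Lemma 3.1, this solves L1RA.

A phase takes $\mathrm O(T(\min\{|V|,W\}))$ time. There are $\mathrm O(\log(2+W_0/n))$ phases with $W>|V|$. The time bounds of the other phases decrease geometrically and sum to $\mathrm O(T(n))$. The phases therefore take

$$\mathrm O\bigl(T(n)\log(2+W_0/n)\bigr)\tag{3.7}$$

time in total. We have $\log(2+W_0/n)=\mathrm O(L)$, and the initial box is also found within the stated bounds. □

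In particular, for generalized upper bound, nested, and tree constraints, the expected running time is $\mathrm O(nL\log n)$. This includes the situation of Remark 3.1 in [15], where the feasible region is not given by a polymatroid.

Starting instead from Lemma 3.9(iii), and using (3.7) with $T(n)=n$, we obtain the following result.

**Theorem 3.3.** *For fixed $m$, the simple case of L1RA can be solved deterministically in $\mathrm O(n\log(2+K/n))$ time.*

**Remark 3.1.** The bound in Theorem 3.3 is optimal in the comparison model, already for $m=1$. Take a simple resource allocation problem with $n-1$ activities and total $k\le N$. Add an activity $n$ with a linear cost whose slope exceeds all other marginal costs, and put $y^1=N\chi_n$ and $K_1=2k$. An optimal solution of L1RA moves exactly $k$ units away from activity $n$ and allocates them optimally. Since $k\le K\le2k$, the lower bound for the simple problem [10] applies.

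We do not claim optimality for general polymatroids. In particular, we have not shown that $L$ in Theorem 3.2 can be replaced by $\log(2+K/n)$. □

**Remark 3.2.** If $m$ is part of the input, deciding feasibility is NP-hard even in the simple case. Given a graph on $E$, introduce for each edge $\{i,i'\}$ the constraint $\|x-\chi_i-\chi_{i'}\|_1\le N$. For $x\in\mathbb Z^n_+$ with $x(E)=N$, its left-hand side equals

$$N+2-2\min(x_i,1)-2\min(x_{i'},1).$$

So the constraint holds exactly when $x_i+x_{i'}\ge1$. The instance is therefore feasible if and only if the graph has a vertex cover with at most $N$ vertices. □

## References

[1] W. Cook, A.M.H. Gerards, A. Schrijver, and É. Tardos: Sensitivity theorems in integer linear programming. *Mathematical Programming*, **34** (1986), 251–264.

[2] J. Edmonds: Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications* (Gordon and Breach, New York, 1970), 69–87.

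[3] F. Eisenbrand, L. Rohwedder, and K. Węgrzycki: Sensitivity, proximity and FPT algorithms for exact matroid problems. arXiv:2404.03747 (2024).

[4] G.N. Frederickson and D.B. Johnson: The complexity of selection and ranking in $X+Y$ and matrices with sorted columns. *Journal of Computer and System Sciences*, **24** (1982), 197–208.

[5] G.N. Frederickson and D.B. Johnson: Generalized selection and ranking: sorted matrices. *SIAM Journal on Computing*, **13** (1984), 14–30.

[6] G.N. Frederickson and M.A. Srinivas: Algorithms and data structures for an expanded family of matroid intersection problems. *SIAM Journal on Computing*, **18** (1989), 112–138.

[7] D. Freund, S.G. Henderson, and D.B. Shmoys: Minimizing multimodular functions and allocating capacity in bike-sharing systems. *Operations Research*, **70** (2022), 2715–2731.

[8] S. Fujishige: *Submodular Functions and Optimization, 2nd Edition* (Elsevier, Amsterdam, 2005).

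[9] H.N. Gabow and R.E. Tarjan: Efficient algorithms for a family of matroid intersection problems. *Journal of Algorithms*, **5** (1984), 80–131.

[10] D.S. Hochbaum: Lower and upper bounds for the allocation problem and other nonlinear optimization problems. *Mathematics of Operations Research*, **19** (1994), 390–409.

[11] C. Hunkenschröder, M. Koutecký, A. Levin, and T.A. Vu: (Near)-optimal algorithms for sparse separable convex integer programs. In *Integer Programming and Combinatorial Optimization (IPCO 2025)*.

[12] A.V. Karzanov and S.T. McCormick: Polynomial methods for separable convex optimization in unimodular linear spaces with applications. *SIAM Journal on Computing*, **26** (1997), 1245–1275.

[13] N. Katoh, A. Shioura, and T. Ibaraki: Resource allocation problems. In *Handbook of Combinatorial Optimization* (Springer, New York, 2013), 2897–2988.

[14] A. Maggiar and O. Candogan: Distributed optimization of M-convex functions subject to linear constraints via continuous relaxation and Shapley–Folkman decomposition. arXiv:2611.27732 (2026).

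[15] N. Minamikawa and A. Shioura: Separable convex resource allocation problem with L1-distance constraint. *Journal of the Operations Research Society of Japan*, **62** (2019), 109–120.

[16] S. Moriguchi and A. Shioura: On Hochbaum's proximity-scaling algorithm for the general resource allocation problem. *Mathematics of Operations Research*, **29** (2004), 394–397.

[17] K. Murota: *Discrete Convex Analysis* (SIAM, Philadelphia, 2003).

[18] K. Murota, H. Saito, and R. Weismantel: Optimality criterion for a class of nonlinear integer programs. *Operations Research Letters*, **32** (2004), 468–472.

[19] A. Schrijver: *Theory of Linear and Integer Programming* (Wiley, Chichester, 1986).

[20] A. Shioura: M-convex function minimization under L1-distance constraint. arXiv:1809.03126 (2018). Journal version in *Mathematics of Operations Research*, **47** (2022).

[21] D.D. Sleator and R.E. Tarjan: A data structure for dynamic trees. *Journal of Computer and System Sciences*, **26** (1983), 362–391.
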